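# The Number of Bad Choices in Associative Reinforcement Learning with Linear Value Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The analysis of Auer's (2002) algorithm SupLinRel bounds more than the regret. With $K$ alternatives, $T$ trials and $d$-dimensional feature vectors, it shows that at any fixed confidence level only $O(d\ln^2(KT)/\epsilon^2)$ choices are worse than the best one by $\epsilon$ or more. We determine how far this count can be improved, for all sufficiently large $d$.

If the feature vectors are fixed in advance, the optimal count is $\Theta(d\min\{d,\ln T\}\ln(1/\epsilon)/\epsilon^2)$ for $e^{-d}\le\epsilon\le 1/d$, $T\ge\epsilon^{-6}$ and $2\le K\le T$. Thus both logarithms are necessary, even for two alternatives. If the feature vectors may depend on past rewards, the optimal count is
$$\min\left\{T,\ \left(\min\{K,d\}\,d^2T/\epsilon^4\right)^{1/3},\ d^2/\epsilon^2\right\}$$
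up to factors logarithmic in $d$, $K$ and $T$. This holds for $T\ge Cd^2$ and $\epsilon\le(Cd)^{-1/2}$, and for $T\ge Cd^4$ and $\epsilon\le C^{-1/2}$, where $C$ is a constant. The optimal gap-dependent regret therefore has a regime in which it grows like $T^{1/3}$. The algorithm attaining this rate is not computationally efficient.

**Keywords:** Online Learning, Exploitation-Exploration, Linear Value Function, Lower Bounds, Gap-Dependent Regret

## 1. Introduction

We consider associative reinforcement learning with linear value functions (Abe and Long, 1999), now usually called the linear contextual bandit problem. In each trial a learner sees a feature vector for each of $K$ alternatives and chooses one of them. Its expected reward is an unknown linear function of the chosen vector. Auer (2002) obtained regret $\tilde O(\sqrt{dT})$ by counting, for every $\epsilon$, the choices which lose at least $\epsilon$. He showed that there are only $\tilde O(d/\epsilon^2)$ of them.

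This count says more than the regret bound derived from it. It shows that serious errors are rare however long the learner runs, up to the logarithms in $T$. It also gives regret $\tilde O(d/\Delta)$ when every suboptimal alternative loses at least $\Delta$. But its proof takes a union bound over all trials, and it needs feature vectors which do not react to the rewards.

For two alternatives one might expect that both restrictions can be removed. In the ordinary bandit problem the count can be made independent of $T$. And for two alternatives, regret $\tilde O(\sqrt{dT})$ is attainable even when the feature vectors do react (Foster and Rakhlin, 2020).

We show that neither restriction can be removed. With feature vectors fixed in advance, the optimal count grows like $\ln T$ until it reaches about $d^2/\epsilon^2$. With reacting feature vectors it grows like $T^{1/3}$, and two alternatives force $\Omega(d^2/\epsilon^2)$ bad choices after only $d^4/\epsilon^2$ trials. To our knowledge, lower bounds quadratic in $d$ were previously known only for exponentially many alternatives.

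Both lower bounds hide a good alternative in a sequence of decoys. This idea is old: it appears in apple tasting (Helmbold et al., 2000) and in the lower bound of Foster and Rakhlin (2020) for general function classes. The difficulty in the linear model is that testing about $d$ decoys teaches the learner something about all the others. Our main construction draws each decoy from the learner's current posterior distribution. Then nothing learned so far helps to tell the good alternative from a decoy.

Section 2 defines the model and reviews what confidence bounds achieve. Section 3 treats feature vectors fixed in advance. Section 4 contains the main results, for feature vectors which depend on past rewards.

## 2. Confidence Bounds and the Number of Bad Choices

There is an unknown weight vector $f\in\mathbf R^d$ with $\|f\|\le1$. In trial $t=1,\dots,T$ the learner sees $z_1(t),\dots,z_K(t)\in\mathbf R^d$, where $\|z_i(t)\|\le1$ and $\mu_i(t)=f\cdot z_i(t)\in[0,1]$. It chooses $i(t)$ and receives a reward in $[0,1]$ whose conditional mean, given everything before it, is $\mu_{i(t)}(t)$. The learner may randomize.

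An instance is *oblivious* if all feature vectors are fixed in advance together with $f$. It is *adaptive* if they may depend on $f$, on the earlier feature vectors, choices and rewards, and on private randomness.

The *gap* of alternative $i$ is $\Delta_i(t)=\max_j\mu_j(t)-\mu_i(t)$. We study
$$N(\epsilon)=|\{t\le T:\Delta_{i(t)}(t)\ge\epsilon\}|\qquad\text{and}\qquad \bar B(T)=\sum_{t=1}^T\Delta_{i(t)}(t).$$
The choices counted by $N(\epsilon)$ are called *bad*. An instance is *$\epsilon$-separated* if every nonzero gap is at least $\epsilon$. All constants below are absolute.

Lemmas 15 and 16 of Auer (2002) imply that on oblivious instances SupLinRel satisfies
$$N(\epsilon)=O\left(d\ln^2(KT/\delta)/\epsilon^2\right)\tag{1}$$
with probability $1-\delta$. Bounds on $N(\epsilon)$ which hold for all $\epsilon$ and do not depend on $T$ are called uniform-PAC bounds (Dann et al., 2017). He et al. (2021) prove one of order $\tilde O(d^2/\epsilon^2)$. For a single $\epsilon$, one stage of SupLinRel with ridge regression (as in Chu et al., 2011) gives both types of bound. The argument is standard, and we include it in Appendix A to record the exact logarithms.

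**Proposition 1** *Let $e^{-d}\le\epsilon\le1/2$ and $\delta\in(0,1)$. There is an algorithm which, on every oblivious instance and with probability at least $1-\delta$, satisfies*
$$N(\epsilon)=O\left(\frac{d\ln(1/\epsilon)}{\epsilon^2}\Big(\min\{d,\ln(KT)\}+\ln(1/\delta)\Big)\right).$$

Our lower bounds use rewards in $\{0,1\}$ and hold for algorithms which know $T$ and $\epsilon$. The first coordinate of $f$ is always $4/5$. One alternative is *safe*: its feature vector is $(5/8,0,\dots,0)$, so its mean reward is $1/2$. Unused alternatives and unused trials are filled with copies of the safe alternative, and unused coordinates are zero.

## 3. Oblivious Feature Vectors

For oblivious instances, Li et al. (2019) determined the worst-case regret as $\sqrt{dT\ln T\ln K}$ up to iterated logarithms. So for the regret with two alternatives, the union bound over trials can essentially be avoided. For the number of bad choices it cannot.

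**Theorem 2** *There are constants $c>0$ and $d_0$ with the following property. Let $d\ge d_0$, $K\ge2$, $e^{-d}\le\epsilon\le1/d$ and $T\ge\epsilon^{-6}$. For every algorithm there is an $\epsilon$-separated oblivious instance on which, with probability at least $3/4$,*
$$N(\epsilon)\ge c\,\frac{d\,\min\{d,\ln T\}\,\ln(1/\epsilon)}{\epsilon^2}.$$

For $K\le T$ and constant $\delta$ this matches Proposition 1. Taking $\epsilon=T^{-1/6}$ and $d^6\le T\le e^d$ shows that no algorithm improves (1) by more than a constant factor. Taking $T$ large shows that the factor $d^2$ in uniform-PAC bounds is needed already for $K=2$.

### 3.1 The Instance

Set
$$k=\lfloor\min\{d-1,20\ln T\}\rfloor,\quad J=1+\lfloor\tfrac14\log_{17}(1/\epsilon)\rfloor,\quad m=\lceil e^{k/200}\rceil,$$
$$r=\lceil\epsilon^{-2}\rceil,\quad n=\lfloor10^{-8}k^2\rfloor\, r.$$
For large $d_0$ we have $k\ge100\ln d$ and $n\ge2r$.

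We split the coordinates after the first into $\lfloor(d-1)/k\rfloor$ blocks of size $k$. Each block is used $J$ times at geometrically growing scales, an idea from Li et al. (2019). A *task* is a pair $(b,j)$ of a block and a scale. There are $Q=J\lfloor(d-1)/k\rfloor\le d^2$ tasks.

Each task has an independent uniform *secret* $\theta_{b,j}\in\{-1,1\}^k$. Block $b$ of $f$ is
$$\frac1{2\sqrt d}\sum_{j=1}^J17^{1-j}\theta_{b,j}.$$
Thus $\|f\|^2\le(4/5)^2+(17/32)^2<1$.

The tasks are run in lexicographic order. For task $(b,j)$ we draw $\ell$ uniformly from $\{1,\dots,m\}$. We then offer *candidates* $w_1,\dots,w_\ell$, one after the other, each for $n$ trials and each together with the safe alternative. The *decoys* $w_1,\dots,w_{\ell-1}$ are independent and uniform in $\{-1,1\}^k$. The *planted* candidate is $w_\ell=\theta_{b,j}$. All these variables are drawn in advance. The tasks fit into $T$ trials, since $Qn\le\epsilon^{-5}/2\le T^{5/6}/2$ and $m\le2T^{1/10}$.

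The feature vector of candidate $w$ equals $16\epsilon\sqrt d\,17^{j-1}w/k$ on block $b$ and vanishes on the other blocks. Its first coordinate is
$$\frac54\Big(\frac12-6\epsilon-\frac{8\epsilon}k\sum_{i<j}17^{j-i}\,w\cdot\theta_{b,i}\Big).$$
The block part has norm at most $16\epsilon^{1/4}$ and the first coordinate is $5/8+O(\epsilon^{3/4})$, so the norm is at most $1$. Note that this vector depends only on $w$ and on secrets of earlier tasks.

The mean reward of $w$ is $1/2+u(w)$, where
$$u(w)=\frac{8\epsilon}k\sum_{i\ge j}17^{j-i}\,w\cdot\theta_{b,i}-6\epsilon.\tag{2}$$
The terms with $i>j$ contribute at most $\epsilon/2$ in absolute value. Hence $|u(w)|\le15\epsilon$, the planted candidate has $u\ge\epsilon$, and a decoy with $w\cdot\theta_{b,j}\le k/2$ has $u\le-\epsilon$.

Call the instance *regular* if every decoy satisfies $w\cdot\theta_{b,j}\le k/2$ for the secret of its task. A regular instance is $\epsilon$-separated. By Hoeffding's inequality, the instance fails to be regular with probability at most $Qme^{-k/8}\le2d^{-10}$.

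### 3.2 Proof of Theorem 2

We first show that the learner gains little information about a typical secret before it is planted (Lemma 3). We then show that this is too little to recognize the planted candidate (Lemma 4).

We use two standard inequalities. For $p,q\in[1/4,3/4]$, the Bernoulli divergence satisfies $\mathrm{kl}(p,q)\le8(p-q)^2$. For probability measures $P,P_0$ and an event $E$,
$$P(E)\ln\frac1{P_0(E)}\le \mathrm{KL}(P\|P_0)+\ln2.\tag{3}$$

We may assume that the algorithm chooses candidates at most $2Qn$ times in total. Indeed, planted candidates are offered in only $Qn$ trials. So an algorithm which reaches this limit on a regular instance has already made $Qn$ bad choices, which is more than we will claim. We also condition on the algorithm's random bits and on the rewards of the safe alternative. These are independent of everything else.

For a task $(b,j)$, let $H$ be the history before its candidate $w_\ell$ is offered, and let $\theta_-$ denote all other secrets. Put $I_{b,j}=I(\theta_{b,j};H\mid\ell,\theta_-)$.

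**Lemma 3** *The average of $I_{b,j}$ over all tasks is at most $10^{-4}k$.*

**Proof.** The coordinates of $\theta_{b,j}$ are independent. Hence $I_{b,j}$ is at most the sum, over these coordinates, of the information which $H$ carries about one coordinate given $\ell$ and all other signs. By convexity, each term is at most the expected divergence between the laws of $H$ before and after flipping that coordinate.

The flip does not affect the feature vectors in $H$. By (2) it changes the mean reward of a candidate in task $(b,i)$, $i\le j$, by $16\epsilon\,17^{i-j}/k$. It changes no other mean reward in $H$. Let $n_{b,i}$ count the choices of candidates in task $(b,i)$. The chain rule gives
$$I_{b,j}\le k\cdot8\cdot\frac{256\epsilon^2}{k^2}\sum_{i\le j}17^{2(i-j)}\,\mathbf E[n_{b,i}].$$
Since $\sum n_{b,i}\le2Qn$ and $n\epsilon^2\le2\cdot10^{-8}k^2$, the average is at most $4200\,n\epsilon^2/k\le10^{-4}k$. □

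Let $E_{b,j}$ be the event that in task $(b,j)$ the candidates before $w_\ell$ are chosen at most $100n$ times in total, and $w_\ell$ is chosen at least $r$ times.

**Lemma 4** *For every task,*
$$\mathbf P(E_{b,j})\le\frac{I_{b,j}+O(1)}{k/200-2\ln k}.$$

**Proof.** Let $P_0$ describe the experiment in which this task offers $m$ decoys, and $\ell$ is an independent uniform index. In any run of this experiment, at most $100n/r+1\le k^2$ indices satisfy the condition defining $E_{b,j}$. Thus $P_0(E_{b,j})\le k^2/m$.

Draw the first $r$ rewards of $w_\ell$ in advance and call them $\xi$. The event $E_{b,j}$ is determined by $(\ell,\theta_-,H,w_\ell,\xi)$. We bound the divergence between the two laws of this tuple by the chain rule.

The triple $(\ell,\theta_-,H)$ has the same law in both experiments. The candidate $w_\ell$ equals $\theta_{b,j}$ in the true experiment and is independent and uniform under $P_0$. It therefore contributes $I_{b,j}$. In both experiments, given all secrets and $w_\ell$, the entries of $\xi$ are independent with means within $15\epsilon$ of $1/2$. By convexity $\xi$ contributes at most $8r(30\epsilon)^2=O(1)$. Now apply (3). □

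For large $d_0$, the two lemmas show that the average of $\mathbf P(E_{b,j})$ is at most $0.05$. At most $Q/50$ tasks contain more than $100n$ choices of candidates. So the expected fraction of tasks whose planted candidate is chosen at least $r$ times is at most $0.07$.

By Markov's inequality, with probability at least $0.86$ this fraction is at most $1/2$. Each of the other tasks contributes at least $n-r\ge n/2$ bad choices. Thus with probability at least $3/4$ the instance is regular and
$$N(\epsilon)\ge Qn/4=\Omega(dkJ/\epsilon^2).$$
By averaging, some fixed regular instance has the required property. □

## 4. Adaptive Feature Vectors

For adaptive instances, confidence ellipsoids give regret $\tilde O(d\sqrt T)$, and $\tilde O(d^2/\Delta)$ under a gap $\Delta$ (Abbasi-Yadkori et al., 2011). A lower bound of order $\min\{T\Delta,d^2/\Delta\}$ is known for $e^{\Theta(d)}$ alternatives (arXiv:2612.09742). Lattimore (2023) showed that the narrow confidence intervals used by SupLinRel fail under adaptive designs.

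For few alternatives, Foster and Rakhlin (2020) obtained regret $\tilde O(\sqrt{KdT})$. The closest work to ours is that of Jin (2026), who determined the worst-case regret for $K\le d$ as $K^{1/4}\sqrt{dT}$ up to logarithms. For $K=2$ these results show no polynomial price for adaptivity. At long horizons they leave $N(\epsilon)$ anywhere between $d/\epsilon^2$ and $d^2/\epsilon^2$.

The answer is given by
$$\Phi_\kappa(\epsilon)=\min\left\{T,\ \left(\frac{\kappa d^2T}{\epsilon^4}\right)^{1/3},\ \frac{d^2}{\epsilon^2}\right\}.$$

**Theorem 5** *There are constants $c,C>0$ and $d_0$ with the following property. Let $d\ge d_0$, $K\ge2$ and $\kappa=\min\{K,d/\ln d\}$, and assume $\Phi_\kappa(\epsilon)\ge Cd^2$. For every algorithm there is an $\epsilon$-separated adaptive instance on which $N(\epsilon)\ge c\,\Phi_\kappa(\epsilon)$ with probability at least $3/4$.*

The assumption holds if $T\ge Cd^2$ and $\epsilon\le(Cd)^{-1/2}$. It also holds if $T\ge Cd^4$ and $\epsilon\le C^{-1/2}$.

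**Theorem 6** *Let $K,T\ge2$, $\delta\in(0,1)$ and $\kappa=\min\{K,d\}$. There is an algorithm such that on every adaptive instance, with probability at least $1-\delta$,*
$$N(\epsilon)=O\left(\Phi_\kappa(\epsilon)\ln^2(KT/\delta)\right)\qquad\text{for all }\epsilon\in(0,1].$$

**Corollary 7** *Let $d\ge d_0$, $K\ge2$, $T\ge Cd^4$, $0<\Delta\le C^{-1/2}$ and $\kappa=\min\{K,d\}$. Up to factors logarithmic in $d$, $K$ and $T$, the minimax value of $\mathbf E[\bar B(T)]$ over $\Delta$-separated adaptive instances is*
$$\min\left\{\kappa^{1/4}\sqrt{dT},\ \left(\frac{\kappa d^2T}{\Delta}\right)^{1/3},\ \frac{d^2}\Delta\right\}.$$
*It is attained without knowledge of $\Delta$.*

**Remark 8** *The first term is Jin's rate. For $K=2$ the middle term is the smallest, up to constants, throughout $d/\Delta^2\le T\le d^4/\Delta^2$. On oblivious instances (1) gives regret $\tilde O(d/\Delta)$ in this whole range. At its upper end, adaptivity therefore costs a factor of $d$, up to logarithms.*

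### 4.1 A Game with Decoys Drawn from the Posterior

We first explain where the cube root comes from. Learning the secret of a $k$-dimensional block costs about $k^2/\epsilon^2$ bad choices. Testing $k^2$ candidates one by one costs the same. So does missing a planted candidate which is offered for $k^2/\epsilon^2$ trials.

If $\kappa$ candidates are offered at a time, presenting all of them takes $k^4/(\kappa\epsilon^2)$ trials. With $d/k$ blocks we get $dk/\epsilon^2$ bad choices in $T=dk^3/(\kappa\epsilon^2)$ trials. Eliminating $k$ gives the middle term of $\Phi_\kappa$.

To control the posterior we use Gaussian secrets, and we extend the linear mean reward to the whole real line. Let
$$F(u)=\tfrac12+u\quad(|u|\le\tfrac14),\qquad F(u)=\tfrac14e^{4u+1}\quad(u\le-\tfrac14),\qquad F(-u)=1-F(u).$$
Differentiating on the three pieces shows that $-\ln F$ is convex and has a $16$-Lipschitz derivative. The same then holds for $v\mapsto\mathrm{kl}(F(u),F(v))$, which has its minimum $0$ at $v=u$. Hence
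$$\mathrm{kl}(F(u),F(v))\le8(u-v)^2.\tag{4}$$
The final instance will use only the linear part of $F$.

The game is given in Figure 1. Its parameters satisfy
$$k\ge k_0,\qquad h\le k/\ln k,\qquad gh\le k^2,\qquad\epsilon\le10^{-4},$$
where $k_0$ is a large constant. Each candidate $w$ has an affine *advantage function* $u_w$. Suppose candidates $w_1,w_2,\dots$ of block $b$ have been chosen so far, listed with repetitions, and gave rewards $x_1,x_2,\dots$. Then $P_b$ denotes the distribution with density proportional to
$$e^{-\|\theta\|^2/2}\prod_\tau F\big((2x_\tau-1)\,u_{w_\tau}(\theta)\big),\tag{5}$$
and $\bar\theta_b$ denotes its mean.

---

**Game Decoy**

**Parameters:** Positive integers $k,g,h$ and a real $\epsilon>0$. Put $r=\lfloor10^{-7}\epsilon^{-2}\rfloor$, $n=\lfloor k^2/200\rfloor r$ and $m=\lceil k^2/(gh)\rceil$.

**Initialization:** Draw independent secrets $\theta_1,\dots,\theta_{3g}\sim N(0,I_k)$, one for each block.

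**Repeat** for $g$ rounds:

1. Activate the first $g$ blocks which are not retired and whose candidates have been chosen at most $n$ times. The round has $m$ epochs, each with $h$ slots for every active block. Draw a hidden *planted slot* $\ell$ uniformly from these $mgh$ slots.

2. At the start of an epoch, fill each of its slots of block $b$ with an independent decoy $w\sim P_b$. The exception is slot $\ell$, which receives $w=\theta_b$. Show the candidates to the learner. For each of them fix
$$v_w=\frac{w-\bar\theta_b}{\|w-\bar\theta_b\|},\qquad u_w(\theta)=\frac{6\epsilon}{\sqrt k}\,(\theta-\bar\theta_b)\cdot v_w-2\epsilon.$$

3. An epoch has $n$ trials. In each of them the learner chooses the safe alternative or a candidate of this epoch. Candidate $w$ of block $b$ gives a Bernoulli reward with mean $F(u_w(\theta_b))$.

4. End the round as soon as candidates have been chosen $n$ times in it, or the epoch containing $\ell$ is over. Announce $\ell$ and retire its block.

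**Figure 1:** Game Decoy

---

Step 1 is always possible. Before any round, fewer than $g$ blocks are retired, and fewer than $g$ blocks have had their candidates chosen more than $n$ times.

Condition on the learner's random bits, on the planted slots drawn so far, and on the history at the start of an epoch. Then the secrets of the unretired blocks are independent with laws $P_b$. This follows from Bayes' rule: the laws of the decoys and the learner's choices depend only on the preceding history, and each earlier planted candidate involves only a retired block. The only factors involving an unretired secret are those in (5).

**Lemma 9** *Let $b$ be active and $\theta\sim P_b$. For every $1$-Lipschitz function $\varphi$ and every real $\lambda$,*
$$\mathbf E\, e^{\lambda(\varphi(\theta)-\mathbf E\varphi(\theta))}\le e^{\lambda^2/2}.$$
*Moreover $0.9k\le\mathbf E\|\theta-\bar\theta_b\|^2\le k$.*

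The proof is in Appendix A. Call a run of the game *regular* if $u_w(\theta_b)\in[-3\epsilon,-\epsilon]$ for every decoy shown and $u_w(\theta_b)\in[\epsilon,10\epsilon]$ for every planted candidate shown.

**Lemma 10** *For every learner, the run is regular with probability at least $0.99$.*

**Proof.** A decoy is conditionally independent of $\theta_b$. It violates regularity only if $|(\theta_b-\bar\theta_b)\cdot v_w|>\sqrt k/6$. By Lemma 9 this has probability at most $2e^{-k/72}$.

A planted candidate violates regularity only if $\|\theta_b-\bar\theta_b\|\notin[\sqrt k/2,2\sqrt k]$. By Lemma 9 this norm has variance at most $1$, so its mean lies in $[\frac34\sqrt k,\sqrt k]$. The probability of a violation is thus at most $2e^{-k/32}$.

The game has $g\cdot mgh\le2k^4$ slots, and $4k^4e^{-k/72}\le0.01$ for large $k_0$. □

We say that a slot is *examined* if, during its epoch, its candidate is chosen at least $r$ times or the candidates of its block are chosen at least $hr$ times in total. The second clause is needed because candidates of the same block carry information about each other. The next lemma is the main step.

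**Lemma 11** *For every learner and every round, the planted slot is examined with probability at most $0.03$.*

**Proof.** Condition on the learner's random bits and on the history before the round. Consider the *null round*, in which all slots receive decoys. It ends after $m$ epochs or after $n$ choices of candidates. In the null round at most
$$\frac nr+h\cdot\frac n{hr}\le\frac{k^2}{100}$$
of the $mgh\ge k^2$ slots are examined. It therefore suffices to show, for each fixed slot $\ell$, that planting it raises the probability of examining it by at most $0.02$.

The planted round and the null round agree until the epoch of $\ell$ begins. Condition on a history which reaches this epoch, and let $b$ be the block of $\ell$. Draw the secrets of the active blocks and all candidates of the epoch independently from their posteriors. Write $\theta$ for the secret drawn for block $b$, and $w^*$ for the candidate in slot $\ell$.

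These draws describe the null round. The same draws describe the planted round if we use $w^*$ instead of $\theta$ as the secret of block $b$. In particular the learner sees the same candidates in both cases.

Given the draws, run both experiments until $\ell$ is examined or the epoch ends. Only the rewards of block $b$ have different laws. By (4), one choice of a candidate $w$ of this block contributes at most $288\epsilon^2((w^*-\theta)\cdot v_w)^2/k$ to the divergence. By the chain rule, the divergence between the two stopped experiments is at most
$$\frac{288\,\epsilon^2r}k\Big(\|w^*-\theta\|^2+h\max_{w}\big((w^*-\theta)\cdot v_w\big)^2\Big).\tag{6}$$
The maximum is over the other $h-1$ candidates of block $b$, and is $0$ if $h=1$.

By Lemma 9, $\mathbf E\|w^*-\theta\|^2\le2k$. Each $v_w$ in the maximum is independent of $(w^*,\theta)$, so Lemma 9 also gives
$$\mathbf P\{|(w^*-\theta)\cdot v_w|>y\}\le2e^{-y^2/4}.$$
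Integrating the union bound, the maximum has expectation at most $4\ln(2h)+4\le8k/h$.

Thus (6) has expectation at most $2880\,\epsilon^2r\le2.88\cdot10^{-4}$. By the inequalities of Pinsker and Jensen, the two probabilities of examining $\ell$ differ by at most $0.012$. □

### 4.2 Proof of Theorem 5

We embed independent copies of the game into one linear instance, and then choose $k$. Let $\kappa_0=\min\{K-1,\ d/(16\ln d)\}$. For large $d_0$ we have $\kappa_0\ge\max\{1,\kappa/16\}$.

**Lemma 12** *Let $k$ be an integer with $k_0\sqrt{\kappa_0}\le k\le d/4$. Assume*
$$\frac{dk}{\epsilon^2}\ge10^8d^2\qquad\text{and}\qquad T\ge\frac{dk^3}{\kappa_0\epsilon^2}.$$
*For every algorithm there is an $\epsilon$-separated adaptive instance on which $N(\epsilon)=\Omega(dk/\epsilon^2)$ with probability at least $3/4$.*

**Proof.** The first assumption says that $\epsilon\sqrt{d/k}\le10^{-4}$. Set $h=\lfloor\min\{\kappa_0,k/\ln k\}\rfloor$ and $g=\lfloor\kappa_0/h\rfloor$. Then $\kappa_0/2\le gh\le\min\{K-1,k^2\}$, so the parameters of the game are admissible. Either $g=1$, or $gk\le2\kappa_0\ln k\le d/8$. In both cases $3gk\le d-1$.

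We play $\lfloor(d-1)/(3gk)\rfloor$ independent copies of the game, one after the other, on disjoint coordinates. The total number $R$ of rounds satisfies $d/(12k)\le R\le d/k$. They use at most $Rmn\le dk^3/(\kappa_0\epsilon^2)\le T$ trials.

Let $\Theta$ be the concatenation of all secrets, and put $f=(4/5,\ 0.3\,\Theta/\sqrt d)$. The feature vector of a candidate $w$ of block $b$ equals $20\epsilon\sqrt{d/k}\,v_w$ on that block and vanishes on the other blocks. Its first coordinate is
$$\frac54\Big(\frac12-2\epsilon-\frac{6\epsilon}{\sqrt k}\bar\theta_b\cdot v_w\Big)=\frac54\Big(\frac12+u_w(\theta_b)-\frac{6\epsilon}{\sqrt k}\theta_b\cdot v_w\Big).\tag{7}$$
Its inner product with $f$ is $1/2+u_w(\theta_b)$. The left side of (7) shows that a learner in the game can compute this vector. So the algorithm, together with the history before a copy, defines a learner for that copy. On inputs outside the model we define the algorithm arbitrarily.

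If a candidate violating regularity is about to be shown, the environment abandons the current copy and starts the next. Hence the instance is $\epsilon$-separated. All advantages which are shown lie in the linear part of $F$, so each copy follows the game exactly until it is abandoned.

With probability at least $1-e^{-d/2}$ we have $\|\Theta\|\le2\sqrt d$. Then $\|f\|\le1$. By the right side of (7), every feature vector shown then has first coordinate at most $0.7$ in absolute value. Its block part has norm at most $0.002$. So the instance is admissible.

For the analysis, continue each abandoned copy to its end as a run of the game. Call a round *successful* if the run of its copy is regular and its planted slot is not examined. Such a round contains at least $n-r\ge n/2$ bad choices. Indeed, either candidates were chosen $n$ times, or the planted candidate was offered for $n$ trials, and in both cases it was chosen fewer than $r$ times.

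By Lemmas 10 and 11, each round is successful with probability at least $0.96$. By Markov's inequality, at least half of the rounds are successful with probability at least $0.92$. In that case $N(\epsilon)\ge Rn/4=\Omega(dk/\epsilon^2)$. By averaging, some fixed $\Theta$ with $\|\Theta\|\le2\sqrt d$ has the required property. □

To prove the theorem, let $k^*=(\kappa_0T\epsilon^2/d)^{1/3}$. If $k^*<2k_0\sqrt{\kappa_0}$, we increase $\epsilon$ until equality holds. This is allowed because separation and badness for a larger $\epsilon$ imply the same for the original one.

Put $k=\lfloor\min\{k^*,d/4\}\rfloor$. For large $d_0$ we have $d/4\ge2k_0\sqrt{\kappa_0}$, so $k\ge k_0\sqrt{\kappa_0}$. The assumption on $T$ in Lemma 12 holds since $k\le k^*$.

If $\epsilon$ was not increased, then $dk/\epsilon^2\ge\Phi_{\kappa_0}(\epsilon)/8$. If it was increased, then
$$\frac{dk}{\epsilon^2}\ge\frac{\kappa_0T}{2(k^*)^2}=\frac T{8k_0^2}.$$
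In both cases $dk/\epsilon^2$ is at least a constant times the original $\Phi_\kappa(\epsilon)$. For large $C$ it is therefore at least $10^8d^2$, and Lemma 12 gives the theorem. □

### 4.3 An Algorithm for a Single Accuracy

An adaptive environment can point a feature vector along the error of the least squares estimate. But by doing so it shows the direction of that error. A single step along the feature vector, with the right sign, would remove part of the error, so only a few such steps can ever be needed. Algorithm Repair (Figure 2) keeps one expert for each possible list of these steps and tests the experts on a random sample of trials.

Forming experts by guessing when to update is an idea of Ben-David et al. (2009). We combine the experts by defensive forecasting (Vovk et al., 2005), and we estimate rewards as in adversarial linear bandits (e.g., Bubeck et al., 2012).

From now on $\kappa=\min\{K,d\}$. The algorithm is called at most $T$ times. In each call it receives feature vectors $(z_i)_{i\in A}$, where $A\subseteq\{1,\dots,K\}$, and these may depend on the whole past. It either *plays* one of these alternatives, or *returns* a forecast $\nu\in[0,1]^A$ of $\mu=(f\cdot z_i)_{i\in A}$.

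For an accuracy $\alpha\in(0,1]$ and $y\in\mathbf R^A$, define the *bet*
$$\beta(y)=\frac{\tilde y}{\max\{\alpha,\|\tilde y\|_1\}},\qquad\text{where }\ \tilde y_i=\operatorname{sign}(y_i)\max\{|y_i|-2\alpha,0\}.$$
The map $\beta$ is continuous. It satisfies $\|\beta(y)\|_1\le1$, with equality if $\|y\|_\infty\ge3\alpha$.

We also use the theorem of Kiefer and Wolfowitz (1960). It provides a distribution $\pi$ on $A$ such that the range of $\Sigma=\sum_i\pi_iz_iz_i'$ is the span of the $z_i$, and $z_i'\Sigma^+z_i\le\kappa$ for all $i\in A$. Here $\Sigma^+$ is the pseudoinverse.

---

**Algorithm Repair**

**Parameters:** $\alpha,\sigma\in(0,1]$, $p\in[0,1]$, $\delta\in(0,1)$, and $T$. Put $D=1+d\ln(1+T)+\ln(1/\delta)$ and $q=\lfloor D\sigma^2/\alpha^2\rfloor$.

**Initialization:** Set $V=I$. An *expert* $e$ is a list of at most $q$ triples $(t,i,a)$ with $t\le T$, $i\le K$ and $a=\pm1$. Each expert starts with vector $\phi_e=0$ and weight $W_e=1$.

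**In call $t$:**

1. If $z_i'V^{-1}z_i>\sigma^2$ for some $i\in A$, play such an $i$ and observe its reward $x$. Set $\phi_e\leftarrow(V+z_iz_i')^{-1}(V\phi_e+xz_i)$ for all $e$, and then $V\leftarrow V+z_iz_i'$. End the call.

2. For each expert $e$ and each entry $(t,i,a)$ of its list with $i\in A$, make the *correction* $\phi_e\leftarrow\phi_e+a\,\alpha\sigma^{-2}V^{-1}z_i$. Let $y_e$ be the vector $(\phi_e\cdot z_i)_{i\in A}$ clipped to $[0,1]^A$.

3. Find $\nu\in[0,1]^A$ with $\sum_eW_e\,\beta(y_e-\nu)=0$.

4. With probability $1-p$, return $\nu$. Otherwise play $j\sim\pi$, observe its reward $x$, put $\hat\mu_i=x\,z_i'\Sigma^+z_j$ for $i\in A$, and set
$$W_e\leftarrow W_e\Big(1+\frac{\alpha}{16\kappa}\,\beta(y_e-\nu)\cdot(\hat\mu-\nu)\Big)\quad\text{for all }e.$$

**Figure 2:** Algorithm Repair

---

The choice of $\pi$ gives
$$\mathbf E\hat\mu_i=\mu_i,\qquad|\hat\mu_i|\le\kappa,\qquad\mathbf E\hat\mu_i^2\le\kappa.\tag{8}$$
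So every factor in step 4 lies in $[7/8,9/8]$, and the weights stay positive.

The $i$-th component of the sum in step 3 is nonnegative when $\nu_i=0$ and nonpositive when $\nu_i=1$. A solution therefore exists by the Poincaré–Miranda theorem. By step 3 the total weight never changes. Hence every weight is at most the number of experts, which is at most $(2KT+1)^q$.

For the analysis we introduce an *ideal expert* which knows $f$. It updates its vector $\phi$ in step 1 and its weight $W$ in step 4 by the same rules, but it takes no part in step 3. In step 2, as long as some $i\in A$ has $|(f-\phi)\cdot z_i|>\alpha$, it makes a correction for the first such $i$, with $a=\operatorname{sign}((f-\phi)\cdot z_i)$.

**Lemma 13** *With probability at least $1-\delta$, the ideal expert makes at most $q$ corrections.*

**Proof.** Consider the potential $U=(\phi-f)'V(\phi-f)$, which starts at $\|f\|^2\le1$. A correction changes it by
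$$-\frac{2\alpha}{\sigma^2}|(f-\phi)\cdot z_i|+\frac{\alpha^2}{\sigma^4}z_i'V^{-1}z_i\le-\frac{\alpha^2}{\sigma^2}.$$
In particular each call has finitely many corrections.

Now consider an update in step 1. Put $\omega=z_i'V^{-1}z_i$, $\xi=x-f\cdot z_i$ and $\rho=(\phi-f)\cdot z_i$, using the values before the update. By the Sherman–Morrison formula, $U$ changes by
$$\xi^2-\frac{(\xi-\rho)^2}{1+\omega}=\frac{\omega\,\xi^2}{1+\omega}+\frac{2\xi\rho-\rho^2}{1+\omega}.$$
The first term on the right is at most $\ln(1+\omega)$. These terms sum to at most $\ln\det V\le d\ln(1+T)$.

Given the past, $\xi$ is centered and lies in an interval of length $1$. By Hoeffding's lemma, the exponential of the second term has conditional expectation at most $1$. By Markov's inequality, the second terms sum to at most $\ln(1/\delta)$ with probability $1-\delta$. Since $U\ge0$, there are then at most $D\sigma^2/\alpha^2$ corrections. □

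Call a forecast *wrong* if $\|\nu-\mu\|_\infty>4\alpha$.

**Lemma 14** *If $p>0$, then with probability at least $1-2\delta$ the number of wrong forecasts is at most*
$$\frac{32\kappa}{p\alpha^2}\big(q\ln(2KT+1)+\ln(1/\delta)\big).$$
*If $q=0$, then with probability at least $1-\delta$ no forecast is wrong.*

**Proof.** The clipped prediction $y$ of the ideal expert always satisfies $\|y-\mu\|_\infty\le\alpha$. Write $\beta=\beta(y-\nu)$ for its bet, and $\beta=0$ in calls which end in step 1. If $\beta_i\ne0$, then $\mu_i-\nu_i$ has the sign of $\beta_i$ and absolute value at least $\alpha$. If the forecast is wrong, then $\|\beta\|_1=1$.

The bet is determined before the randomization in step 4. By (8), the variable $Y=\beta\cdot(\hat\mu-\nu)$ conditionally satisfies
$$|Y|\le2\kappa,\qquad\mathbf EY\ge\alpha\|\beta\|_1,\qquad\mathbf EY^2\le(\sqrt\kappa+1)^2\|\beta\|_1^2\le4\kappa\|\beta\|_1.$$
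Let $\eta=\alpha/(16\kappa)$. Since $1/(1+s)\le1-s+2s^2$ for $|s|\le1/2$, the weight of the ideal expert obeys
$$\mathbf E\left[\frac{W_{\rm old}}{W_{\rm new}}\right]\le1-p(\eta\alpha-8\eta^2\kappa)\|\beta\|_1=1-\frac{p\alpha^2}{32\kappa}\|\beta\|_1.$$
Thus $W^{-1}\exp\big(\frac{p\alpha^2}{32\kappa}\sum\|\beta\|_1\big)$, with the sum over the calls so far, is a supermartingale starting at $1$. With probability $1-\delta$ its final value is at most $1/\delta$.

On the event of Lemma 13, the corrections made by the ideal expert form the list of an actual expert. The two have the same vector and weight throughout the run, so $W\le(2KT+1)^q$. This proves the first claim.

If $q=0$, there is a single expert, and on the same event it equals the ideal one. Step 3 then forces $\beta=0$, so no forecast is wrong. □

**Lemma 15** *For suitable $\sigma$ and $p$, with probability at least $1-3\delta$, Repair plays or returns a wrong forecast in only $O(\Phi_\kappa(\alpha)\Lambda^2)$ calls, where $\Lambda=\ln(KT/\delta)$.*

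**Proof.** Each play in step 1 increases $\ln\det V$ by at least $\ln(1+\sigma^2)\ge\sigma^2/2$. So there are $O(d\Lambda/\sigma^2)$ such plays. By the Chernoff bound, with probability $1-\delta$ there are at most $2pT+\ln(1/\delta)$ plays in step 4. Note that $D=O(d\Lambda)$, and let $M=(\kappa d^2T/\alpha^4)^{1/3}$.

If $M\ge\min\{T,d^2/\alpha^2\}$, take $p=0$ and $\sigma^2=\alpha^2/(2D)$. Then $q=0$. The count is $O(d^2\Lambda^2/\alpha^2)$, and it is also at most $T$.

Otherwise take $p=M/T$ and $\sigma^2=d/M$. Here $\sigma<1$, because $M<T$ implies $M^3>d^2M$. There are $O(M\Lambda)$ plays. We have $q=O(\Lambda d^2/(M\alpha^2))$ and $d^2/(M\alpha^2)>1$. So by Lemma 14 the number of wrong forecasts is
$$O\left(\frac{\kappa T}{M\alpha^2}\cdot\frac{d^2\Lambda^2}{M\alpha^2}\right)=O(M\Lambda^2).\qquad\square$$

### 4.4 The Master Algorithm

We combine the accuracies in stages, as SupLinRel does. No independence between stages is needed, since Lemma 15 allows adaptive inputs.

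Let $S=\lceil\log_2T\rceil+5$. Stage $s\le S$ runs its own copy of Repair, with accuracy $\alpha_s=2^{-s}$ and confidence parameter $\delta/(3S)$. Each trial starts at stage 1 with $A_1=\{1,\dots,K\}$. If stage $s$ plays an alternative of $A_s$, the trial is over. If it returns $\nu$, we pass
$$A_{s+1}=\{i\in A_s:\nu_i\ge\max_{j\in A_s}\nu_j-8\alpha_s\}$$
to the next stage. If no stage plays, we choose any element of $A_{S+1}$.

**Proof of Theorem 6.** With probability $1-\delta$ the bound of Lemma 15 holds for all stages.

Suppose that in some trial the stages $1,\dots,s$ all return forecasts which are not wrong. By induction $A_{s+1}$ contains a best alternative, and all its elements have gap at most $16\alpha_s$. The chosen alternative belongs to $A_{s+1}$.

For $\epsilon\le T^{-1/2}$ we have $\Phi_\kappa(\epsilon)=T$, and there is nothing to prove. Otherwise let $s\le S$ be minimal with $16\alpha_s<\epsilon$, so that $\alpha_s\ge\epsilon/32$. In every trial counted by $N(\epsilon)$, one of the first $s$ stages plays or returns a wrong forecast. Hence
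$$N(\epsilon)\le\min\Big\{T,\ O\big(\ln^2(KT/\delta)\big)\sum_{j\le s}\Phi_\kappa(\alpha_j)\Big\}.$$
Bounding $\Phi_\kappa(\alpha_j)$ by its second or by its third term gives a geometric sum in either case. This proves the theorem. □

**Proof of Corollary 7.** We have
$$\epsilon\,\Phi_\kappa(\epsilon)=\min\{\epsilon T,\ (\kappa d^2T/\epsilon)^{1/3},\ d^2/\epsilon\}.$$
The first two terms agree at $\epsilon_*=\kappa^{1/4}\sqrt{d/T}$, where they equal $\kappa^{1/4}\sqrt{dT}\le d^2/\epsilon_*$.

On a $\Delta$-separated instance, $\bar B(T)\le\sum2\epsilon N(\epsilon)$, where the sum is over $\epsilon=\Delta,2\Delta,4\Delta,\dots$ up to $1$. Apply Theorem 6 with $\delta=1/T$. Summing the second or the third term gives the last two bounds. Splitting the sum at $\epsilon_*$ gives the first.

For the lower bound, apply Theorem 5 with $\epsilon=\max\{\Delta,\epsilon_*\}\le C^{-1/2}$, and use $\bar B(T)\ge\epsilon N(\epsilon)$. The values of $\kappa$ in the two theorems differ by a factor of at most $\ln d$. □

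## 5. Conclusion

We have shown that the count of bad choices underlying SupLinRel is optimal in two respects. For oblivious feature vectors, both of its logarithms are needed in the range of Theorem 2. For adaptive feature vectors no such count is possible, even with two alternatives, and a cube-root law takes its place.

Three questions remain. The bounds for adaptive instances differ by logarithmic factors. Our lower bounds do not cover short horizons with large $\epsilon$, where the constraint $\|f\|\le1$ limits the constructions. Finally, Repair may use exponentially many experts, and we have not shown that Theorem 6 can be attained in polynomial time.

## Appendix A. Proof of Proposition 1 and Lemma 9

**Proof of Proposition 1.** Let $\lambda=C_1(\min\{d,\ln(KT)\}+\ln(1/\delta))$ for a large constant $C_1$. Let $V=\lambda I+\sum z_\tau z_\tau'$ and $\hat f=V^{-1}\sum x_\tau z_\tau$, with sums over the stored trials. If some alternative has $z'V^{-1}z>\epsilon^2/(25\lambda)$, choose the first such alternative and store the trial. Otherwise maximize $\hat f\cdot z$. On an oblivious instance the stored feature vectors are deterministic.

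If $n$ trials are stored in total, comparing determinant and trace gives
$$\frac{n\epsilon^2}{50\lambda}\le d\ln\Big(1+\frac n{d\lambda}\Big).$$
Hence $n=O(d\lambda\epsilon^{-2}\ln(1/\epsilon))$. It remains to show that no other choice is bad.

Put $\zeta=\sum(x_\tau-f\cdot z_\tau)z_\tau$. Then $(\hat f-f)\cdot z=z'V^{-1}\zeta-\lambda z'V^{-1}f$. The second term is at most $(\lambda z'V^{-1}z)^{1/2}$ in absolute value. By the Azuma–Hoeffding inequality, the same bound holds for the first term, for all trials and alternatives, except with probability $2KTe^{-2\lambda}$.

Alternatively, apply that inequality to a $1/2$-net of the unit sphere with at most $5^d$ points, for each of the $n+1$ values of $V$. This gives $\|V^{-1/2}\zeta\|\le\sqrt\lambda$ throughout, and thus the same bound, except with probability $(n+1)5^de^{-\lambda/2}$.

Since $\epsilon\ge e^{-d}$, one of the two probabilities is at most $\delta$. In unstored trials all estimates are then accurate to $2\epsilon/5$, and the chosen alternative has gap less than $\epsilon$. □

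**Proof of Lemma 9.** The density (5) is proportional to $\exp(-\|\theta\|^2/2-G(\theta))$ with $G$ convex. Every such density satisfies the same logarithmic Sobolev inequality as the standard Gaussian (see Bobkov and Ledoux, 2000). Herbst's argument then gives the stated bound for Lipschitz functions. In particular $\mathrm{Var}(a\cdot\theta)\le\|a\|^2$ for all $a$, and so $\mathbf E\|\theta-\bar\theta_b\|^2\le k$.

For an active block, $G(\theta)=\sum_\tau G_\tau(a_\tau\cdot\theta)$ has at most $2n$ terms. Here $\|a_\tau\|^2=36\epsilon^2/k$, and each $G_\tau$ has a $16$-Lipschitz derivative. Integration by parts gives
$$k=\mathbf E\big[(\theta-\bar\theta_b)\cdot(\theta+\nabla G(\theta))\big].$$
Since $\theta-\bar\theta_b$ has mean zero, we may subtract $\bar\theta_b+\nabla G(\bar\theta_b)$ from the second factor. Therefore
$$k\le\mathbf E\|\theta-\bar\theta_b\|^2+16\sum_\tau\mathrm{Var}(a_\tau\cdot\theta)\le\mathbf E\|\theta-\bar\theta_b\|^2+\frac{1152\,n\epsilon^2}k.$$
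The last term is at most $k/10$, because $n\epsilon^2\le10^{-7}k^2$. □
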